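# Bayesian Network Structure Learning Using Quantum Annealing with Subquadratically Many Qubits

Claude

*Autonomous unpublished manuscript*

## Abstract

O'Gorman et al. showed that the quantum adiabatic algorithm can find an optimal Bayesian network on $n$ variables, each with at most two parents, using $\mathcal O(n^2)$ qubits with 2-body Ising interactions. We reduce this to $\mathcal O(n^{3/2})$ qubits, and to $\mathcal O(n^{(m+1)/2})$ for any fixed parent limit $m\ge2$. The bound holds for arbitrary real scores when the qubits are measured at a small transverse field. For scores with a polylogarithmic number $b$ of bits, the anneal can instead be run to its end, using $\mathcal O(\sqrt b\,n^{(m+1)/2})$ qubits and no penalty weights. In both cases the transverse field is what singles out the optimum. Among mappings that are linear in the scores, we prove that the exponent $(m+1)/2$ is optimal, and that $\Omega(n^{m/2+1})$ qubits are needed if the optimum must be singled out by classical energy alone.

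## 1 Introduction

A Bayesian network describes a joint distribution through a directed acyclic graph (DAG) on its variables. In Bayesian Network Structure Learning (BNSL), one seeks the DAG that best explains a data set. The problem is NP-hard even with two parents per variable [1], which makes it a natural target for quantum annealing [2, 3]. Annealers have few qubits, so the size of the encoding limits what can be attempted.

O'Gorman, Perdomo-Ortiz, Babbush, Aspuru-Guzik and Smelyanskiy [4] mapped BNSL to Quadratic Unconstrained Binary Optimization (QUBO). They gave penalty weights under which a sufficiently slow anneal returns an optimal DAG. With at most $m$ parents per variable, their mapping has $\mathcal O(n^2)$ qubits for $m=2$ and $\mathcal O(n^3)$ for $m=3,4$. General quadratization methods give $\mathcal O(n^{m/2+1})$ [5, 6]. Shikuri [6] obtains large savings on benchmark instances, but still uses quadratically many variables in the worst case at $m=2$, as does the QAOA encoding of [7]. Friedl et al. [8] encode a permutation with $\mathcal O(n\log^2n)$ variables, which does not address the cost of encoding the scores. The quantum algorithms of [9] belong to the circuit model.

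In this paper, we improve on $n^{m/2+1}$ by a factor of $\sqrt n$, keeping the standard driver, 2-body Ising couplings and the exact optimum as the target. The earlier mappings look up all $n$ local scores at once, each on its own qubits. Ours looks them up one after another on shared qubits. We build a QUBO whose zero-energy states, joined by single bit flips, form disjoint paths. Each path records a computation, and a better DAG gives a longer path. A weak transverse field lowers the energy of the longest paths the most, so the anneal ends on an optimal DAG.

The same construction can store the data instead of the scores. For $D$ data cases, a bounded number of states per variable and any $m=\mathcal O(\log n)$, it then uses $\mathcal O(mn\log n+\sqrt{nD})$ qubits at polylogarithmic precision.

Our guarantee differs from that of [4] in one respect. It concerns the output of the adiabatic algorithm, and a classical minimizer of our QUBO need not encode an optimal DAG. We prove that this difference is necessary for mappings linear in the scores. Like [4], we give no bound on the annealing time.

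Several ingredients are known. A transverse field is known to favor some degenerate classical ground states over others [10, 11]. Recording a computation in a ground state goes back to Feynman and Kitaev [12], and Bravyi and Hastings [13] simulate other Hamiltonians perturbatively by transverse-field Ising models. Long paths in the solution graphs of Boolean constraints appear in [14]. We use Bennett's reversible simulations [15, 16] and the row-and-column layout of a table [5, 17]. Our two lower bounds adapt the parameter count of [5] and the dimension argument of [18]. The contribution here is to use these tools to share one table among all the variables.

Section 2 fixes notation. Section 3 constructs the mapping. Section 4 gives sufficient field strengths and states the main results, Claims 5 and 6. Section 5 gives the lower bounds, and Section 6 concludes. The proofs are in the Appendix.

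## 2 Background

### 2.1 Bayesian Network Structure Learning

Number the variables $1,\dots,n$. An instance gives a real local score $s_i(J)$ for every $i$ and every $J\subseteq\{1,\dots,n\}\setminus\{i\}$ with $|J|\le m$. Throughout, a DAG $G$ has parent sets $\Pi_i$ of size at most $m$. It is *optimal* if it minimizes
$$s(G)=\sum_{i=1}^n s_i(\Pi_i).$$

The usual scores are negative log marginal likelihoods [19]. Let variable $i$ have $r_i$ states, and let $q=\prod_{j\in J}r_j$. Expanding the Gamma functions in the likelihood one data case at a time gives
$$s_i(J)=\sum_{c=1}^{D}\log\frac{r_i\alpha+A_c}{\alpha+B_c}.\tag{1}$$
Here $A_c$ and $B_c$ count the cases before case $c$ that agree with it on $J$ and on $J\cup\{i\}$, respectively. The K2 score has $\alpha=1$. The BDeu score has $\alpha=\alpha_0/(qr_i)$, where we take $\alpha_0$ to be a fixed positive rational.

### 2.2 Quantum Annealing

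A QUBO is a polynomial of degree at most two in $N$ bits, regarded as a diagonal Hamiltonian $H_1$ on $N$ qubits. With $H_0=-\sum_k\sigma_k^x$, the annealer starts in the uniform superposition and evolves under
$$H(\xi)=(1-\xi)H_0+\xi H_1,\qquad \xi=t/T.$$
It is then measured in the computational basis. Up to a positive factor, $H(\xi)$ equals $H_1+\Gamma H_0$, where $\Gamma=(1-\xi)/\xi$ is the *field strength*.

For $\xi<1$ the ground state is unique, by the Perron–Frobenius theorem. The adiabatic theorem [20] therefore says that, at any fixed $\xi<1$, the overlap of the evolving state with the ground state tends to one as $T\to\infty$.

## 3 Mapping BNSL to QUBO

Let $\beta=\lceil\log_2(n+1)\rceil$. An *input string* $a$ lists, for each variable $i$, a depth $d_i$ and $m$ parent slots, using $\beta$ bits for each. Its length is $K=\mathcal O(mn\log n)$. Let $\Pi_i(a)$ be the set of slot values of $i$ that lie in $\{1,\dots,n\}$. Call $a$ *valid* if $d_j<d_i$ whenever $j\in\Pi_i(a)$. A valid string encodes a DAG $G(a)$, and every DAG is encoded by some valid string.

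### 3.1 Score Evaluator

The instance is stored in a read-only *table* $R$ of $S$ bits. We pad $K$ and $S$ to powers of two.

An *evaluator* with memory $w$ is a map $F:\{0,1\}^w\to\{0,1\}^w$ computed by a Boolean circuit of size $w^{\mathcal O(1)}$. Besides ordinary gates, the circuit may contain one gate that reads a bit of $a$ and one that reads a bit of $R$, at computed addresses. Its output is
$$f(a)=\operatorname{val}\big(F^{2^w}(0)\big)\in\{0,\dots,2^w-1\},$$
where $\operatorname{val}$ reads a fixed subset of the bits as an integer.

A halting algorithm with read-only random access to $a$ and $R$ gives an evaluator whose memory is proportional to its workspace, addresses included. Take $F$ to be its transition function, with halting configurations fixed. It halts within $2^w$ steps because it cannot repeat a configuration earlier.

We set $f(a)=0$ for invalid $a$. Validity can be tested with $\mathcal O(\log n)$ bits of workspace. For valid $a$ we use one of two evaluators.

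**Stored scores.** Let $m$ be fixed, and let the scores be integers in $[0,2^b)$. The table holds $s_i(J)$ at the address formed by $i$ and its slots, so $S=\mathcal O(bn^{m+1})$. The evaluator adds the $n$ selected entries and outputs $n2^b-s(G(a))$. Here $w=\mathcal O(b+\log n)$.

**Stored data.** Let $m=\mathcal O(\log n)$ and $r_i=\mathcal O(1)$. The table holds the data and the $r_i$, so $S=\mathcal O(nD)$. The evaluator finds $A_c$ and $B_c$ by scanning the data, and computes each term of (1) as a multiple of $2^{-b}$ with error at most $2^{-b}$. It subtracts the total from a fixed larger integer and outputs $2^b$ times the difference. All counters and all arithmetic fit in $w=\mathcal O(b+\log nD)$ bits.

In either case, the maximizers of $f$ are exactly the valid strings whose DAG is optimal for the scores as evaluated.

### 3.2 Reversible Loop

We next turn the evaluator into a reversible loop whose running time grows with $f(a)$.

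Take $w$-bit registers $Z=(Z_1,\dots,Z_{w+2})$. Following [16], let $\mathrm{Sim}_0(j,k)$ be the instruction $Z_k\leftarrow Z_k\oplus F(Z_j)$, and let $\mathrm{Sim}_h(j,k)$ be the sequence
$$\mathrm{Sim}_{h-1}(j,h);\quad \mathrm{Sim}_{h-1}(h,k);\quad \mathrm{Sim}_{h-1}(j,h).$$
Suppose that $j,k>h$ are distinct and $Z_1=\dots=Z_h=0$. By induction on $h$, the only net effect of this sequence is $Z_k\leftarrow Z_k\oplus F^{2^h}(Z_j)$.

Write $I_0,\dots,I_{3^w-1}$ for the instructions of $\mathrm{Sim}_w(w+1,w+2)$, and let $I_\tau$ be the identity for all other integers $\tau$. Every $I_\tau$ is an involution. Its two register indices are found by one scan of the ternary digits of $\tau$.

Keep $\tau$ in a signed counter of $2w+4$ bits. Call $(\tau,Z)$ *allowed* if
$$\big(-2^{w+1}\le\tau<0\ \text{ and }\ Z=0\big)\quad\text{or}\quad 0\le\tau<3^w+2\operatorname{val}(Z_{w+2}).\tag{2}$$

We use two kinds of gates. A *flip gate* adds to one target bit, modulo two, a function $\varphi$ of some other bits, called its controls. The function may be any function of at most two bits. It may also be the bit of $a$ or of $R$ addressed by the controls, in which case we speak of an *input gate* or a *table gate*. A *stop gate* is the identity on strings whose target bit is 0 and is undefined on the others.

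One *pass* of the loop acts on $\tau$, $Z$ and some scratch bits as follows.

1. Apply a stop gate to every scratch bit.
2. Compute into scratch a bit that is 0 exactly when $(\tau,Z)$ is allowed, apply a stop gate to it, and undo the computation.
3. Replace $(\tau,Z)$ by $(\tau+1,I_\tau(Z))$, returning the scratch to zero.

With the counter taken cyclically, step 3 is a bijection. Both it and its inverse have circuits of size $w^{\mathcal O(1)}$ that evaluate $F$ once. It can therefore be carried out by flip gates [15]: compute and copy the image, undo the computation, erase the argument in the same way using the inverse, and swap.

A pass thus consists of $g=w^{\mathcal O(1)}$ gates on $W=w^{\mathcal O(1)}$ bits, and only $\mathcal O(1)$ of them are input or table gates. We may assume $g\ge7$. For fixed $a$, a pass is a partial injection on $\{0,1\}^W$. A *run* is a sequence of consecutive passes that cannot be extended in either direction. The *clean run* is the one that has $Z=0$ at $\tau=0$.

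### 3.3 Rule Hamiltonian

Arrange $\Lambda=g(W+3)$ *cells* in a ring, with one block for each gate in order. A block has $W$ *state cells*, which hold the string $z$ on which the gate acts, followed by three *gate cells*. Let $z'$ denote the string in the state cells of the next block.

Split the controls of a flip gate into a row $\rho$ and a column $\kappa$. For a table gate the two parts have equal length, up to one bit. For the other gates $\kappa$ is empty. The first and third gate cells each hold a value of $\kappa$, and the middle cell holds a triple $(\rho,e,e')$ with $e,e'\in\{0,1\}$. We impose four rules.

* The strings $z$ and $z'$ agree off the target.
* The values of $\rho$ and $\kappa$ in the gate cells agree, bit by bit, with the controls in both $z$ and $z'$.
* The target equals $e$ in $z$ and $e'$ in $z'$.
* The equation $e\oplus e'=\varphi(\rho,\kappa)$ holds with $\kappa$ taken from the first gate cell, and also with $\kappa$ taken from the third.

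A stop gate is treated as a flip gate with no controls and $\varphi=0$, whose middle cell admits only the symbol with $e=e'=0$.

For each cell $p$ and each symbol $u$ that it can hold, introduce a qubit $x_{pu}$. A cell whose qubits are all 0 is *blank*. For each bit $a_k$, introduce qubits $y_{k0}$ and $y_{k1}$ indicating its value.

Every rule forbids certain pairs of qubits from both being 1. For an input gate, the last rule forbids the symbol $(\rho,e,e')$ together with $y_{\rho,\,1\oplus e\oplus e'}$. Let $H_{\text{rule}}$ be the sum of the products of the forbidden pairs, each pair counted once. Blank cells violate no rule.

### 3.4 Window Hamiltonian

Only a short arc of the ring may be filled at any time. Put $\omega=2(W+3)$, so that $\Lambda>3\omega$, and let $o_p=\sum_u x_{pu}$. For an integer $k$ write $\langle k\rangle=k(k-1)/2$. This is a nonnegative integer that vanishes exactly when $k\in\{0,1\}$. Define
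$$H_{\text{window}}=\sum_p\langle o_p\rangle+\Big\langle\sum_p o_p-\omega\Big\rangle+\sum_{\operatorname{dist}(p,p')>\omega}o_po_{p'}+\sum_p\langle o_{p-1}-o_p+o_{p+1}\rangle,\tag{3}$$
where distance is measured around the ring and the third sum is over unordered pairs.

### 3.5 Total Hamiltonian

The QUBO is
$$H_1=\sum_k(y_{k0}+y_{k1}-1)^2+H_{\text{rule}}+H_{\text{window}}.\tag{4}$$
It takes nonnegative integer values, and its quadratic coefficients are integers of absolute value at most 5. The table $R$ affects only which pairs are forbidden within the table gates. The qubits, the readout and all other terms are independent of $R$.

There are $2K$ input qubits and $2gW$ state qubits. An input gate uses $\mathcal O(K)$ further qubits, a table gate $\mathcal O(\sqrt S)$, and any other gate $\mathcal O(1)$. Hence
$$N=\mathcal O\big(K+\sqrt S\big)+w^{\mathcal O(1)}.\tag{5}$$

Call a bit string *legal* if $H_1$ vanishes on it. The *flip graph* has the legal strings as vertices and joins two of them when they differ in one bit. The compression of $H_0$ to the legal strings is minus the adjacency matrix of this graph.

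### 3.6 Real-Valued Scores

For fixed $m\ge2$, real scores can be placed directly in the couplings. Use the evaluator with no table that outputs 1 on valid strings and 0 on the others. Choose $w=\mathcal O(\log n)$ with $3^w\ge n$, and add a fourth step to the pass.

4. Load $i=1+(\tau\bmod n)$ and the parent slots of $i$ into scratch, apply a *probe*, and undo the loading.

The probe is a flip gate with $\varphi=0$. Its controls are the $(m+1)\beta$ loaded bits, split evenly into $\rho$ and $\kappa$. If $p$ is its first gate cell, define
$$H_{\text{score}}=\sum_{\rho,\kappa,e,e'}\frac{s_i(J)}{\nu_i}\,x_{p,\kappa}\,x_{p+1,(\rho,e,e')}.\tag{6}$$
Here $(i,J)$ is the pair spelled by $(\rho,\kappa)$, and addresses that spell no score are omitted. The positive constants $\nu_i$ depend only on $n$ and $m$, and are given in (8).

Step 4 uses $\mathcal O(\log n)$ input gates and one probe. The number of qubits is therefore
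$$\mathcal O\big(n\log^2n+n^{(m+1)/2}\big)+(\log n)^{\mathcal O(1)}=\mathcal O\big(n^{(m+1)/2}\big).$$

## 4 Field Strengths

The Hamiltonian (4) has no weights to choose. What must be bounded instead is the field strength below which the ground state reveals the optimum. We state the bounds here and prove them in Appendices A and B.

### 4.1 Path Lengths

The first condition in (2) rewards a run for starting with clean registers. The second rewards it for a large output.

**Claim 1 (Number of Passes).** *For each $a$, the clean run has $2^{w+1}+3^w+2f(a)$ passes. Every other run has at most $2^{w+1}+3^w-2$ passes.*

A legal string shows a short stretch of the computation. The only legal moves lengthen or shorten that stretch at one of its ends, so runs become paths.

**Claim 2 (Shape of the Flip Graph).** *The flip graph is a disjoint union of paths, and $a$ is constant on each. The largest number $L$ of vertices in a path is $2^{\mathcal O(w)}$. Every path with $L$ vertices comes from the clean run of a maximizer of $f$.*

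### 4.2 Selection by the Field

We use the following quantitative form of first-order perturbation theory.

**Claim 3 (Perturbation Bound).** *Let $A$ and $V$ be Hermitian, with $\|V\|\le v$. Suppose that $A$ has least eigenvalue 0 and no eigenvalue in $(0,\gamma)$. Let $P$ project onto $\ker A$, let $\mu$ be the least eigenvalue of $PVP$ on $\ker A$, and let $\lambda>0$.*

*(i) The least eigenvalue of $A+\lambda V$ lies in $[\lambda\mu-9\lambda^2v^2/\gamma,\ \lambda\mu]$.*

*(ii) Let $Q\le P$ be a projector with $P(V-\mu)P\ge\delta(P-Q)$, where $\delta>0$. Then every unit ground state $\psi$ of $A+\lambda V$ satisfies*
$$1-\|Q\psi\|^2\le\frac{36\lambda^2v^2}{\gamma^2}+\frac{9\lambda v^2}{\gamma\delta}.$$

The largest adjacency eigenvalue of a path increases with its length. Claims 2 and 3 then give the following.

**Claim 4 (Sufficiency of the Field Strength).** *Let $0<\epsilon<1$ and $0<\Gamma\le\epsilon/(45N^2L^3)$. Measuring the ground state of $H_1+\Gamma H_0$ yields a maximizer of $f$ with probability at least $1-\epsilon$. Moreover, the anneal run to $\xi=1$ yields a maximizer of $f$ with probability tending to one as $T\to\infty$.*

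### 4.3 Overall Sufficiency

We can now state the two main results.

**Claim 5 (Overall Sufficiency).** *In each case below, one can construct in polynomial time a QUBO on which the anneal, run to its end, returns an optimal DAG with probability tending to one as $T\to\infty$. Its quadratic coefficients are integers of absolute value at most 5.*

*(a) For fixed $m\ge2$ and arbitrary $b$-bit integer scores,*
$$N=\mathcal O\big(\sqrt b\;n^{(m+1)/2}\big)+(b+\log n)^{\mathcal O(1)}.$$

*(b) For $m=\mathcal O(\log n)$, a bounded number of states per variable, and the K2 or BDeu score of $D$ cases with the terms of (1) evaluated to $b$ binary places,*
$$N=\mathcal O\big(mn\log n+\sqrt{nD}\big)+(b+\log nD)^{\mathcal O(1)}.$$

In case (b), the returned DAG is within $2nD\,2^{-b}$ of the optimum for the unrounded score. When $b$ is logarithmic, the field strength in Claim 4 is inverse polynomial in both cases.

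**Claim 6 (Overall Sufficiency for Real Scores).** *Fix $m\ge2$, and take $H_1$ and $H_{\text{score}}$ from Section 3.6, on $\mathcal O(n^{(m+1)/2})$ qubits. For any real scores and every sufficiently small $\eta>0$, measuring the ground state of*
$$H_1+\Gamma\eta H_{\text{score}}+\Gamma H_0\tag{7}$$
*yields an optimal DAG with probability tending to one as $\Gamma\to0^+$.*

This ground state is reached by annealing toward the QUBO $H_1+\Gamma\eta H_{\text{score}}$ and measuring at field strength $\Gamma$. Scale the scores to lie in $[-1,1]$, and let $\Delta\le1$ be a positive lower bound on the excess score of every non-optimal DAG. The proof shows that failure probability $\epsilon$ is achieved with $1/\eta$ and $1/\Gamma$ polynomial in $n$, $1/\Delta$ and $1/\epsilon$. The number of qubits depends on neither $\Delta$ nor $\epsilon$.

## 5 Necessary Numbers of Qubits

For given $n$ and $m$, a *linear mapping* consists of

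* a fixed QUBO $H_1$ with minimum zero,
* a QUBO $H_{\text{score}}$ that depends linearly on the real scores, and
* a fixed rule that reads a digraph from a bit string.

Call it *field-assisted* if it satisfies the conclusion of Claim 6. Call it *classical* if, for all scores, every minimizer of $H_{\text{score}}$ on the zero set of $H_1$ reads as an optimal DAG. Equivalently, all ground states of $H_{\text{score}}+\delta H_1$ are optimal once the penalty weight $\delta$ is large enough. The mapping of [4] is classical in this sense.

**Claim 7 (Lower Bounds).** *Fix $m\ge2$.*

*(a) Every field-assisted linear mapping has $\Omega(n^{(m+1)/2})$ qubits.*

*(b) Every classical linear mapping has $\Omega(n^{m/2+1})$ qubits.*

Thus Claim 6 is optimal among linear mappings up to a constant factor. No choice of ancillas and penalty terms in a classical linear mapping can match it.

## 6 Conclusion

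Quantum annealing with 2-body Ising couplings can find an optimal Bayesian network using $\mathcal O(n^{(m+1)/2})$ qubits. Compared with [4], the count falls from $n^2$ to $n^{3/2}$ for two parents, from $n^3$ to $n^2$ for three, and from $n^3$ to $n^{5/2}$ for four. The saving comes from a superposition that visits the local scores in turn.

The result is asymptotic, and the polylogarithmic terms are large. It assumes a closed system with exact couplings. It also depends on the flip graph, which minor embedding changes, so it does not transfer automatically to sparsely connected hardware. We leave open whether a polynomial-time mapping that is nonlinear in the scores can reach $n^{(m+1)/2}$ bits with all of its classical minimizers optimal.

## Appendix

## A Proofs of the Path Structure

**Proof of Claim 1.** A pass is defined exactly on the strings with zero scratch and allowed $(\tau,Z)$. It increments $\tau$, and by (2) the counter never wraps around.

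The registers change only in passes with $0\le\tau<3^w$, and all such passes are allowed. Hence a pass with $\tau<0$ can be continued forward to $\tau=0$, and a pass with $\tau>0$ can be continued backward to $\tau=0$. Every nonempty run therefore contains the $3^w$ passes with $0\le\tau<3^w$.

These passes are preceded by $2^{w+1}$ passes if $Z=0$ at $\tau=0$, and by none otherwise. They are followed by $2\operatorname{val}(Z_{w+2})\le2^{w+1}-2$ passes, where $Z_{w+2}$ has its final value. In the clean run this value is $F^{2^w}(0)$. ∎

**Proof of Claim 2.** *Filled cells.* All terms of (4) are nonnegative, so each vanishes on a legal string. The first sum makes the $y$ qubits spell a string $a$. The first two terms of (3) say that each cell holds at most one symbol and that $\omega$ or $\omega+1$ cells are filled.

Place one filled cell at position 0. By the third term, all filled cells have positions in $[-\omega,\omega]$. Since $\Lambda>3\omega$, two such positions that differ by more than $\omega$ are also more than $\omega$ apart on the ring. So the filled cells lie within $\omega+1$ consecutive positions, of which at most one is blank. The fourth term excludes a blank cell between two filled ones. The filled cells therefore form an arc of length $\omega$ or $\omega+1$. Conversely, every such arc makes (3) vanish.

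*Histories.* Fix $a$, and fill the state cells of one block with a string $z$. Moving forward, the rules force in turn the first gate cell, the middle cell, the third gate cell and each cell of $z'$. The only obstruction is a stop gate whose target is 1, where the middle cell cannot be filled. Moving backward is symmetric, with the third gate cell playing the part of the first.

Unroll the ring and continue in both directions as far as possible. Call the resulting sequence of filled cells a *history*. It obeys all the rules. Its complete passes, if it has any, form a run, so it is finite by Claim 1. It cannot contain the same string in the same block twice, since it would then be periodic.

Any $\omega$ consecutive cells include all the state cells of some block. The filled arc of a legal string is therefore a segment of exactly one history, in exactly one position. Conversely, each segment of length $\omega$ or $\omega+1$ of a history gives a legal string. Wrapping it onto the ring creates no further constraints, because each rule joins cells at most $\omega$ apart and $\Lambda>3\omega$.

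*Edges.* Flipping a $y$ qubit destroys legality. A flip between legal strings thus fills or blanks one cell, and it joins a segment of length $\omega$ to a segment of length $\omega+1$ containing it. All such pairs are joined. A history of $\ell\ge\omega$ cells therefore gives a connected component that is a path on $2(\ell-\omega)+1$ vertices.

*Lengths.* A history with $k$ complete passes has $k\Lambda\le\ell<(k+2)\Lambda$. Put $k^*=2^{w+1}+3^w+2\max_af(a)$. By Claim 1, the clean run of a maximizer gives $k=k^*$, and every other history has $k\le k^*-2$. Every other history is therefore strictly shorter. Finally, $3\le L\le2(k^*+2)\Lambda=2^{\mathcal O(w)}$. ∎

## B Proofs of Sufficiency

**Proof of Claim 3.** Put $V'=V-\mu$, so that $\|V'\|\le2v$ and $PV'P\ge0$. For a unit vector $\psi$, let $x=\|(1-P)\psi\|\le1$. Splitting $\psi$ along $P$ gives
$$\psi^\dagger(A+\lambda V')\psi\ \ge\ \gamma x^2-6\lambda vx+\lambda\,\psi^\dagger PV'P\psi.$$
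We have $\gamma x^2-6\lambda vx\ge-9\lambda^2v^2/\gamma$, which gives the lower bound in (i). A unit vector of $\ker A$ attaining $\mu$ makes the left side zero, which gives the upper bound.

For a ground state the left side is at most zero. With $y=\|(P-Q)\psi\|$, this yields
$$\gamma x^2-6\lambda vx+\lambda\delta y^2\le0.$$
Hence $x\le6\lambda v/\gamma$ and $y^2\le9\lambda v^2/(\gamma\delta)$. Since $1-\|Q\psi\|^2=x^2+y^2$, part (ii) follows. ∎

**Proof of Claim 4.** Apply Claim 3 with $A=H_1$, $V=H_0$, $\gamma=1$, $v=N$ and $\lambda=\Gamma$. Let $Q$ project onto the legal strings whose input maximizes $f$.

A path on $k$ vertices has adjacency eigenvalues $2\cos(j\pi/(k+1))$ for $1\le j\le k$. Hence $\mu=-2\cos(\pi/(L+1))$. By Claim 2, the paths outside the range of $Q$ have at most $L-1$ vertices. Using $\sin\theta\ge2\theta/\pi$ on $[0,\pi/2]$,
$$2\cos\frac{\pi}{L+1}-2\cos\frac{\pi}{L}=4\sin\frac{\pi(2L+1)}{2L(L+1)}\,\sin\frac{\pi}{2L(L+1)}\ \ge\ L^{-3}.$$
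So we may take $\delta=L^{-3}$. The failure probability is at most
$$36\Gamma^2N^2+9\Gamma N^2L^3\le45\Gamma N^2L^3\le\epsilon.$$

It remains to treat $\xi=1$, where the gap closes. By Rellich's theorem [21, Ch. II, §6], a Hermitian matrix that is affine in a real parameter has an orthonormal eigenbasis analytic in that parameter. The ground state is unique on $[0,1)$, so its projector $E(\xi)$ extends smoothly to $[0,1]$ and commutes with $H(\xi)$. Letting $\Gamma\to0$ above shows that $E(1)\le Q$.

Let $\psi(\xi)$ be the evolving state. Because $E(\xi)$ commutes with $H(\xi)$, the Schrödinger equation gives
$$\frac{d}{d\xi}\,\psi^\dagger E\psi=\psi^\dagger E'\psi.$$
The right side is bounded in absolute value by $C=\max_\xi\|E'(\xi)\|$, which does not depend on $T$. For fixed $\xi_0<1$, the adiabatic theorem makes $\psi^\dagger E\psi$ tend to one at $\xi_0$. Hence
$$\liminf_{T\to\infty}\|Q\psi(1)\|^2\ge1-C(1-\xi_0).$$
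Now let $\xi_0\to1$. ∎

**Proof of Claim 5.** Apply Claim 4 to the two evaluators of Section 3.1, and substitute their values of $K$, $S$ and $w$ in (5). The loop circuit can be written down in time $w^{\mathcal O(1)}$. Each coefficient of (4) is then determined by that circuit and at most one bit of $R$. ∎

**Proof of Claim 6.** Step 4 acts as the identity, so Claims 1 and 2 still apply.

For every valid $a$, the history of the clean run ends in both directions at the stop gate of step 2. It does so at $\tau=-2^{w+1}-1$ and at $\tau=3^w+2$. These histories thus have equal length, and they give exactly the paths with $L$ vertices. The positions of the probes along them, and the variable $i$ that each probe examines, do not depend on $a$.

On such a path, the compression of $H_0$ has least eigenvalue $\mu=-2\cos(\pi/(L+1))$. Its gap is at least $L^{-3}$, by the estimate in the proof of Claim 4. Its ground state has amplitudes
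$$\psi_k=\sqrt{\frac{2}{L+1}}\,\sin\frac{\pi k}{L+1},\qquad 1\le k\le L.$$
Let $U_i$ be the set of positions $k$ at which the filled arc contains the first two gate cells of a probe of variable $i$. This set is nonempty because $3^w\ge n$. Define
$$\nu_i=\sum_{k\in U_i}\psi_k^2\ \ge\ \frac{8}{(L+1)^3}.\tag{8}$$
By (6), $H_{\text{score}}$ equals $s_i(\Pi_i(a))/\nu_i$ on $U_i$ and vanishes at the positions in no $U_i$. Its expectation in the state $\psi$ is therefore exactly $s(G(a))$.

Scale the scores to $[-1,1]$ and put $v=1/\min_i\nu_i$. On a legal string at most one term of (6) is nonzero, so $|H_{\text{score}}|\le v$ there. In particular, $|s(G(a))|\le v$.

The compression of $H_0+\eta H_{\text{score}}$ to the legal strings has one block for each path. By Claim 3(i), a block with $L$ vertices has least eigenvalue in
$$\big[\mu+\eta s(G(a))-9\eta^2v^2L^3,\ \ \mu+\eta s(G(a))\big].$$
Every shorter block has least eigenvalue at least $\mu+L^{-3}-\eta v$. Suppose that
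$$\eta\le\min\Big\{\frac{\Delta}{18v^2L^3},\ \frac{1}{4vL^3}\Big\}.$$
Then every block whose input does not encode an optimal DAG lies at least $\delta=\min\{\eta\Delta/2,\ L^{-3}/2\}$ above the overall minimum.

Now apply Claim 3(ii) with $A=H_1$, $V=H_0+\eta H_{\text{score}}$ and $\lambda=\Gamma$, where $Q$ projects onto the legal strings that encode optimal DAGs. Here $\|V\|\le N+\eta vN^2$, and the failure probability tends to zero with $\Gamma$. Since $L$, $v$ and $N$ are polynomial in $n$, the bounds stated after Claim 6 follow as well. ∎

## C Proof of the Lower Bounds

**Proof of Claim 7(a).** We show that $s\mapsto H_{\text{score}}$ is injective on the tables with $s_j(\emptyset)=0$ for all $j$.

Suppose that such a table $s'$ is mapped to zero and has $s'_i(J)\ne0$. Let $s$ be zero at $(i,J)$ and at all empty parent sets, and larger than $\max|s'|$ elsewhere. For one of the tables $s\pm s'$, the empty graph is the unique optimum. For the other, the unique optimum has $\Pi_i=J$ and no further arcs. Both tables give the same Hamiltonian (7) for all $\eta$ and $\Gamma$, which is a contradiction.

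Comparing dimensions gives $1+N+\binom N2\ge n\binom{n-1}{m}$. ∎

**Proof of Claim 7(b).** We first prove a general statement. Let $\mathcal F$ be a family of subsets of a finite set $E$, each of size at most $k$. Let $\mathcal Z$ be finite and nonempty, with maps $G:\mathcal Z\to\mathcal F$ and $\phi:\mathcal Z\to\mathbb R^E$. Suppose that, for every $s\in\mathbb R^E$, each minimizer $z$ of $s\cdot\phi(z)$ has $G(z)$ of least $s$-weight in $\mathcal F$. Then some $|\mathcal F|$ polynomials of degree at most $k$ in $\phi$ are linearly independent on $\mathcal Z$.

We use induction on $|\mathcal F|$. If $|\mathcal F|=1$, take the constant 1. Otherwise choose an element $j$ that lies in some but not all members. Let $\mathcal F_1$ consist of the members containing $j$, and $\mathcal F_0$ of the others. Let $\mathcal Z_1$ and $\mathcal Z_0$ be the sets on which $\phi_j$ attains its maximum $c_1$ and its minimum $c_0$.

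Taking $s$ supported on $j$ shows that $G(\mathcal Z_1)\subseteq\mathcal F_1$ and $G(\mathcal Z_0)\subseteq\mathcal F_0$. In particular $c_1\ne c_0$. Next, fix the other coordinates of $s$ and make $s_j$ very negative or very positive. This shows that $(\mathcal Z_1,\mathcal F_1)$ and $(\mathcal Z_0,\mathcal F_0)$ both satisfy the hypothesis once $j$ is deleted.

Induction gives $|\mathcal F_0|$ polynomials of degree at most $k$ that are independent on $\mathcal Z_0$. It also gives $|\mathcal F_1|$ polynomials of degree at most $k-1$ that are independent on $\mathcal Z_1$. Multiply the latter by $\phi_j-c_0$. The products vanish on $\mathcal Z_0$ and remain independent on $\mathcal Z_1$, so the two collections together are independent. This proves the statement.

Now let $E$ be the set of pairs $(i,J)$, and let $\mathcal F$ be the DAGs, viewed as $n$-element subsets of $E$. Let $\mathcal Z$ consist of the zeros of $H_1$ that read as DAGs. It contains all the minimizers in the definition of a classical mapping. Write $H_{\text{score}}=s\cdot\phi$. Each coordinate of $\phi$ is quadratic in the $N$ bits, so the statement gives $|\mathcal F|$ independent polynomials of degree at most $2n$ in those bits. Thus
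$$|\mathcal F|\le\binom{N+2n}{2n}\le\Big(\frac{e(N+2n)}{2n}\Big)^{2n}.$$
Counting only the DAGs consistent with the order $1,\dots,n$ gives
$$|\mathcal F|\ge\prod_{i=m+1}^n\binom{i-1}{m}\ge\frac{((n-m)!)^m}{(m!)^n}\ge(c\,n^m)^n,$$
where $c>0$ depends only on $m$. Hence $N+2n\ge(2\sqrt c/e)\,n^{m/2+1}$. ∎
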